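# Cut removal can make the extended supporting hyperplane algorithm exponentially slower: memory lower bounds for black-box convex MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract** Polyhedral algorithms for convex mixed-integer nonlinear programming (MINLP) accumulate cuts, and it has been suggested that old cuts could be removed. In this paper it is proven that this can be exponentially costly, however the cuts are selected or compressed, when the nonlinear constraint is accessible only through values and gradients. For every $\delta\in(0,1)$, all large $n$ and every budget $m$ with $n\le m\le 2^{\delta n/6}$, random problems are constructed with $n$ binary variables, polynomially many continuous variables and one continuously differentiable convex constraint. The extended supporting hyperplane (ESH) algorithm, with exactly solved subproblems, solves them in $O(nm)$ iterations, and it suffices to keep $O(m)$ cuts and the dual bound. In contrast, every randomized algorithm with at most $2mn$ bits of memory needs more than $2^{(1-\delta)n}$ evaluations with high probability, which is almost complete enumeration. This covers removal rules keeping at most $m$ cuts, cut pool included. A similar bound is proven for piecewise linear constraints and algorithms evaluating only at points that satisfy the linear and integer restrictions. On a modified smooth family, ESH is exponentially faster than all algorithms of this kind, regardless of their memory.

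**Keywords** Convex MINLP · Extended supporting hyperplane (ESH) algorithm · Cut removal · Outer approximation · Oracle complexity · Memory lower bounds

## 1 Introduction

Many algorithms for convex mixed-integer nonlinear programming (MINLP) replace the nonlinear constraints by a growing list of linear cuts and solve a sequence of mixed-integer linear programming (MILP) problems. Examples are outer approximation (OA) [7], the extended cutting plane (ECP) algorithm [20] and the extended supporting hyperplane (ESH) algorithm of Kronqvist, Lundell and Westerlund [12]. Since the list can become long, cut removal is proposed as future work in [12, Sect. 5]. The underlying question is whether accumulating cuts is only a convenience, or whether it gives these algorithms a power that no method with little memory can have.

For continuous convex problems a long list is unnecessary. Convergent rules for dropping cuts are classical [9, 19], and the ellipsoid method needs memory and a number of evaluations that are both polynomial in the dimension and the number of accurate digits [10]. Finer trade-offs between memory and evaluations were asked for in [21] and proven in, e.g., [3, 4, 14]. These results concern memory up to about the square of the dimension.

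Less is known in the mixed-integer case. With $n$ integer variables, the worst-case number of evaluations contains a factor $2^n$ even with unlimited memory [1]. There are also problems for which an outer approximation in the original variables needs $2^n$ cuts [11], but enumeration solves these with $2^n$ evaluations and almost no memory. Neither result says whether a problem that ESH solves in few iterations can also be solved quickly with little memory.

In this paper it is shown that it cannot, in general. Let $\delta\in(0,1)$ be fixed and $n$ be large.

1. For every $m$ with $n\le m\le2^{\delta n/6}$ there is a family of smooth convex MINLP problems, with $n$ binary variables, that ESH, ECP and OA solve in $O(nm)$ iterations when the subproblems are solved exactly. Keeping $O(m)$ cuts and the dual bound is enough (Theorem 1).
2. On this family every algorithm with $2mn$ bits of memory needs more than $2^{(1-\delta)n}$ evaluations with high probability, even if it may evaluate at arbitrary points (Theorem 2). Keeping $m$ cuts is therefore not enough (Corollary 1).
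3. After a modification that does not affect ESH, every algorithm evaluating only at points that satisfy the linear and integer restrictions needs $\Omega(2^n/(nm))$ evaluations, whatever its memory (Theorem 3).
4. For algorithms of the latter kind, memory is essential already when the constraint is a maximum of $T$ affine functions, $n^4\le T\le 2^{\delta n/8}$. Keeping all cuts gives at most $T+1$ iterations, while a small multiple of $T/n^2$ bits forces more than $2^{(1-\delta)n}$ evaluations in the worst case (Theorem 4).

Thus a constant factor in the cut budget can separate polynomially many iterations from almost complete enumeration. The dimension is bounded by a polynomial in $n$ that does not depend on $m$, so the critical budget can exceed any fixed power of the dimension. No memory lower bound of this kind appears to be known for convex MINLP.

Several ideas are taken from elsewhere. Restarting an algorithm from every possible memory state is the method of Borodin and Cook [5]. Layered graphs that force repeated recomputation come from pebbling [13] and memory-hard functions [8, 17], and a layered recursion is used for continuous problems in [3]. Hiding a spike on a ball is a standard device in oracle lower bounds, cf. [6]. Related trade-offs are known for resolution proofs [2] and for learning from a stream of samples [16]. The main difficulty here is convexity. A useful cut is valid everywhere and excludes a large part of some region, but it must be invisible from almost all points, including fractional ones. Furthermore, unlike in a stream, an evaluation can be repeated at any time.

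The results concern black-box access to the nonlinear constraint, and all retained information counts as memory. They do not rule out moving cuts from the MILP problem to an unlimited pool.

The algorithms and the memory model are described in Sect. 2. The smooth problems are treated in Sect. 3 and the piecewise linear ones in Sect. 4. Open questions and conclusions follow in Sects. 5 and 6.

## 2 Algorithms with cut removal

The problems considered have the form

$$\text{find } z^*\in\arg\min_{z\in L\cap C\cap Y}c^Tz, \tag{P-MINLP}$$

where $L\subset\mathbb R^N$ is an explicitly given polytope, $Y$ restricts $n$ of the variables to $\{0,1\}$, and $C=\{z\mid g(z)\le0\}$ for a convex function $g:\mathbb R^N\to\mathbb R$. A tolerance $\varepsilon\in[0,1)$ is fixed, and a point of $L\cap Y$ with $g(z)\le\varepsilon$ is called *acceptable*.

### 2.1 The ESH algorithm

The method of [12] is summarized in Algorithm 1, with an optional removal step added. All subproblems and line searches are assumed to be solved exactly.

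> **Algorithm 1** The ESH algorithm with cut removal
>
> 1. *NLP step.* Find a minimizer $z_{\rm NLP}$ of $g$ over $L$, where $g(z_{\rm NLP})<0$. Start with no cuts.
> 2. *LP step.* Generate cuts as in step 3, but without the restriction $Y$, until the solution meets a tolerance on $g$ or an iteration limit is reached.
> 3. *MILP step.* Repeat:
>    1. Minimize $c^Tz$ over $L\cap Y$ and the current cuts. If the solution $\hat z$ is acceptable, return it.
>    2. Find the zero $\bar z$ of $g$ between $z_{\rm NLP}$ and $\hat z$.
>    3. Add the cut $\nabla g(\bar z)^T(z-\bar z)\le0$.
>    4. Optionally remove cuts, and impose the dual bound $c^Tz\ge c^T\hat z$.

ECP uses only the MILP step and linearizes $g$ at $\hat z$. In all problems of this paper, the binary variables determine a point of $L\cap Y$ uniquely. The continuous subproblems of OA then contain a single point, so OA started without cuts coincides with ECP.

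### 2.2 The memory model

The model follows [21], with a stronger oracle. An *algorithm with $S$ bits of memory* works in rounds $t=1,2,\dots$ and carries a state in $\{0,1\}^S$ from one round to the next. It also has a random seed of unlimited length, independent of the problem.

In each round the algorithm selects a *batch* of points as a function of $t$, the state and the seed. For each point, the oracle returns $g$ and $\nabla g$ along the entire segment from that point to $z_{\rm NLP}$. In Sect. 3 this interior point is the same for all problems. The next state is an arbitrary function of $t$, the state, the seed and the answers. The algorithm *succeeds* when a batch contains an acceptable point, where a returned solution counts as a final batch.

The data $L$, $Y$, $c$ and the distribution of $g$ are known to the algorithm. Computation and working space within a round are free, so MILP problems can be solved at no cost. Cut aggregation, regularization and branch-and-bound are all covered, provided that the information carried between rounds fits in $S$ bits.

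## 3 Problems with one smooth constraint

Throughout this section $\delta\in(0,1)$ is fixed, $\alpha=\delta/6$, the number $n$ is sufficiently large in terms of $\delta$, and $m$ is an integer with $n\le m\le2^{\alpha n}$. Constants in $O(\cdot)$ depend only on $\delta$. Let

$$\beta=\lceil\alpha n\rceil,\qquad s=\lceil4m/\alpha\rceil,\qquad f=2nW,\qquad T=f+1,$$

where $W$ is the least power of two with $W\ge400s/\alpha$. Thus $W=O(m)$ and $T=O(nm)$. The following constants are also used:

$$\Delta=48n,\qquad R=2\Delta n,\qquad \rho=\frac1{8R},\qquad \eta=\frac{\rho^2}2 .$$

The idea is to group the binary points into cells, each with a secret key. Evaluating $g$ at the key of a cell reveals a cut, which gives one bit of information about each of several keys in the next layer of cells. The cuts of one layer determine all keys of the next layer, but few cuts cannot determine many keys.

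### 3.1 The cells

**Lemma 1** *There is a simple bipartite graph with $W$ vertices on each side and all degrees in $[12n,\Delta]$, such that for $1\le k\le s$ any $3k$ left vertices and $k$ right vertices span fewer than $\beta k$ edges.*

*Proof* Include each edge independently with probability $24n/W$. By the Chernoff bound, some degree lies outside $[12n,48n]$ with probability at most $4We^{-3n}=o(1)$.

Let $\gamma=200/\alpha$, so that $\gamma k/W\le1/2$ for $k\le s$. The second property fails for a given $k$ with probability at most

$$\binom W{3k}\binom Wk\binom{3k^2}{\beta k}\Big(\frac{24n}W\Big)^{\beta k}\le\Big[\Big(\frac{eW}k\Big)^4\Big(\frac{\gamma k}W\Big)^{\beta}\Big]^k\le\big[(e\gamma)^42^{4-\beta}\big]^k.$$

The sum over $k\ge1$ is $o(1)$. □

The numbers $0,\dots,f$ are called *cells*, and cell $i$ belongs to *layer* $\lfloor i/W\rfloor$. Layers $0,\dots,2n-1$ have $W$ cells each, and layer $2n$ consists of the cell $f$. Each layer is joined to the next by a copy of the graph in Lemma 1, directed from left to right. In the last copy only one right vertex is kept. If $(i,j)$ is an edge, then $i$ is a *parent* of $j$.

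### 3.2 The linear constraints

The binary variables are written as $x=(i,\kappa)$. The first $\lceil\log_2T\rceil$ bits encode an integer $i$, and the remaining $w$ bits form a key $\kappa$. Note that $w\ge n/2$ and $2^{-w}\le2T2^{-n}$.

Small-bias codes are used to make the binary points almost orthogonal, cf. [15]. Given $\theta\in(0,1)$, let $d$ be the least power of four with $d\ge4n/\theta^2$. Choose $d$ independent random parity functions of a string of at most $n$ bits, and map the string to the unit vector with entries $d^{-1/2}(-1)^{\text{parity}}$. By Hoeffding's inequality, applied to each nonzero difference of strings, all inner products of distinct images have absolute value at most $\theta$, except with probability $2^{n+1}e^{-2n}$.

Fix such a map $u$ for the keys, with $\theta=\eta$ and dimension $D_u$. Since $D_u2^{-w}=o(1)$, all its parity functions may be assumed nonconstant. Fix another such map $\psi$ for the integers $i$, with $\theta=\min\{\eta,1/(16\Delta\sqrt{D_u})\}$ and dimension $D_\psi$. Define

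$$y(i,\kappa)=\psi(i)\otimes u(\kappa)\in\mathbb R^D,\qquad D=D_\psi D_u.$$

These are unit vectors, and

$$|\langle y(x),y(x')\rangle|\le\eta\qquad\text{for }x\ne x'. \tag{1}$$

The polytope $L$ has the variables $x\in[0,1]^n$, $y\in\mathbb R^D$, $\tau\in\mathbb R$ and auxiliary variables in $[0,1]$. There are three groups of constraints.

- Each coordinate of $y(x)$ equals $D^{-1/2}(1-2v)$, where $v$ is the parity of a nonempty set of bits. This equation is imposed on $y$, and $v$ is computed by a chain of exclusive-or operations. An operation $v=v'\oplus v''$ is written as $|v'-v''|\le v\le\min\{v'+v'',\,2-v'-v''\}$.
- Each bit of $\kappa$ is at most the sum of those bits of $i$ whose place value is at least $W$. For binary points this forces $\kappa=0$ in layer 0 and has no other effect.
- For every coordinate $k$, it is required that $0\le\tau\le1-\sqrt D\,|y_k|$.

The objective is $c^Tz=i-4^n\tau$. A point of $L\cap Y$ is determined by $x$, and it has $y=y(x)$, $\tau=0$ and objective value $i$. The polytope $L$ also contains the *center*, at which all bits and auxiliary variables are $1/2$, $y=0$ and $\tau=1$. The only purpose of $\tau$ is to make the LP step trivial.

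The data are rational, and their size is bounded by a polynomial in $n$ that does not depend on $m$.

### 3.3 The nonlinear constraint

Let $\kappa_i=0$ in layer 0, and let the keys $\kappa_i$ of all other cells be uniformly random. For each edge $e$ let $a_e\in\{-1,1\}^{D_u}$ be uniformly random. All these choices are independent. Write $y^i=y(i,\kappa_i)$.

For $e=(i,j)$, put $p_e=\psi(j)\otimes a_e$. Let $\sigma_e=1$ if $\langle a_e,u(\kappa_j)\rangle\le0$, and $\sigma_e=-1$ otherwise. Each cell $i<f$ is given the linear function

$$h_i(y)=4R\langle y^i,y\rangle+\sum_{e\text{ leaving }i}\sigma_e\langle p_e,y\rangle. \tag{2}$$

**Lemma 2** *For each cell $i<f$ it holds that*

(a) $h_i(y^i)\ge3R$,

(b) $h_i(y^j)\le1/8$ *for all cells* $j\ne i$.

*Furthermore, with probability at least $1-2^{-n}$,*

(c) *for every cell $j\ge W$ and every $\kappa\ne\kappa_j$, some parent $i$ of $j$ satisfies $h_i(y(j,\kappa))\ge7/8$.*

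*Proof* Evaluate (2) at $y(j,\kappa)$. An edge that does not end in $j$ contributes at most $1/(16\Delta)$ in absolute value, by the choice of $\psi$ and since $\|a_e\|=\sqrt{D_u}$. All such edges together contribute at most $1/16$. The first term equals $4R$ at $y^i$, and otherwise has absolute value at most $4R\eta\le1/16$ by (1). The edge $e=(i,j)$, if present, contributes $\sigma_e\langle a_e,u(\kappa)\rangle$, which is nonpositive for $\kappa=\kappa_j$. This proves (a) and (b).

For (c), it suffices that $\sigma_e\langle a_e,u(\kappa)\rangle\ge1$ for some edge $e$ ending in $j$. Condition on the keys, and split the coordinates according to whether $u(\kappa_j)$ and $u(\kappa)$ agree. Then

$$\big(\langle a_e,u(\kappa_j)\rangle,\ \langle a_e,u(\kappa)\rangle\big)=(U+V,\ U-V),$$

where $U$ and $V$ are independent, and each is a sum of between $(1-\eta)D_u/2$ and $(1+\eta)D_u/2$ independent terms $\pm D_u^{-1/2}$. By the central limit theorem, this pair converges to two independent standard normal variables as $n\to\infty$, uniformly in the keys. The probability of $\sigma_e\langle a_e,u(\kappa)\rangle\ge1$ therefore tends to the normal tail probability at 1, which is $0.158\ldots$, and it exceeds $1/8$ for large $n$.

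At least $12n$ edges end in $j$, and their vectors $a_e$ are independent. Hence (c) fails with probability at most $2^n(7/8)^{12n}\le2^{-n}$. □

The functions $h_i$ are hidden behind the function

$$b(y)=\max\Big\{\langle v,y\rangle-\frac{\|v\|^2}{16R^2}\ \Big|\ \|v\|\le R,\ \langle v,y^f\rangle\le\frac18\Big\}.$$

It is convex and continuously differentiable, and its gradient is the unique maximizer. Directly from the definition,

$$b(0)=0,\qquad 0<b(y)\le R\|y\|\ \text{ for }y\ne0,\qquad b(y^f)\le1/8. \tag{3}$$

Let $b_0$ be defined in the same way, but without the constraint involving $y^f$. It does not depend on the random data. Its maximizer is a nonnegative multiple of $y$ with norm at most $R$, which satisfies the omitted constraint if $\langle y^f,y\rangle\le\rho\|y\|$. Therefore

$$\langle y^f,y\rangle\le\rho\|y\|\ \Longrightarrow\ b(y)=b_0(y)\ge R\|y\|-\tfrac1{16}\ \text{ and }\ \nabla b(y)=\nabla b_0(y). \tag{4}$$

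For a vector $v$ of any length, define the smoothed maximum

$$\operatorname{smax}(v)=\max\Big\{\lambda^Tv+\frac{1-\|\lambda\|^2}{32}\ \Big|\ \lambda\ge0,\ \sum_k\lambda_k=1\Big\}.$$

This function is convex, nondecreasing and continuously differentiable, with the maximizer $\lambda$ as its gradient. Its value lies between $\max_kv_k$ and $\max_kv_k+1/32$.

A coordinate with $v_j\le\max_kv_k-1/16$ is called *dominated*. The optimality conditions give a number $\nu$ such that $v_k-\lambda_k/16\le\nu$ for all $k$, with equality if $\lambda_k>0$. Thus $\nu\ge\max_kv_k-1/16$, and a dominated coordinate has $\lambda_j=0$. Dominated coordinates can consequently be deleted without changing the value or the gradient.

The constraint function depends only on $y$, and is defined as

$$g(y)=\operatorname{smax}\big(b(y)+\tfrac18,\ h_0(y),\dots,h_{f-1}(y)\big)-\tfrac12. \tag{5}$$

It is convex and continuously differentiable. The functions $b$, $h_i$ and $g$ all have the Lipschitz constant $G=4R+\Delta\sqrt{D_u}$, which is polynomial in $n$.

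By (3) and Lemma 2(b), $g(y^f)\le1/4+1/32-1/2<0$. For $x\ne(f,\kappa_f)$, relations (1) and (4) give $g(y(x))\ge R-1/2>1$. Hence $x=(f,\kappa_f)$ gives the optimal solution, and it is the only acceptable point.

Let $\mathcal D$ be the distribution of the problems defined in this way, conditioned on property (c) of Lemma 2.

### 3.4 The NLP, LP and MILP steps

**Theorem 1** *Every problem in the support of $\mathcal D$ is solved by ESH, and also by ECP and OA, with $T=O(nm)$ MILP subproblems. This remains true if only the $2W=O(m)$ most recent cuts and the dual bound are kept.*

*Proof* At $y=0$ all $h_i$ are dominated in (5), so $g(0)=-3/8$. For $y\ne0$, relation (3) gives $g(y)\ge b(y)-3/8>-3/8$. Since $L$ contains the center, the NLP step returns a point with $y=0$.

The center has objective value at most $2^n-4^n$. Every solution of the first LP problem therefore satisfies $\|y\|\le1-\tau\le2^{-n}$, and thus $g(y)\le-3/8+G2^{-n}<0$. The LP step ends without a cut.

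Next, consider the line search towards $y^i$ for $i<f$. Put $H=h_i(y^i)\ge3R$. For $t\ge1/(2H)$, it holds that $h_i(ty^i)=tH\ge1/2$. By (3) and Lemma 2(b), all other arguments in (5) are at most $tH/3+1/8$, so they are dominated. Hence $g(ty^i)=tH-1/2$, with gradient $\nabla h_i$. The line search ends at $t=1/(2H)$ and generates the cut

$$h_i(y)\le1/2. \tag{6}$$

Linearizing at $t=1$, as in ECP and OA, gives the same cut.

It is now shown by induction that the MILP problem in iteration $k=0,\dots,f$ has the unique solution $(k,\kappa_k)$. The cuts (6) with $i<k$ are then present, and $(k,\kappa_k)$ satisfies them by Lemma 2(b). A point $(j,\kappa_j)$ with $j<k$ violates its own cut by Lemma 2(a). A point $(j,\kappa)$ with $j\le k$ and $\kappa\ne\kappa_j$ is excluded by $L$ if $j<W$, and otherwise by the cut of a parent according to Lemma 2(c). This proves the claim, and the algorithm stops at $k=f$.

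With the dual bound $i\ge k-1$, only the cells $j=k-1$ and $j=k$ need to be considered. Their parents have numbers at least $k-2W$, so the $2W$ most recent cuts suffice. □

### 3.5 Proof of the lower bound

In Theorem 2 it is proven that somewhat less memory forces almost complete enumeration. The proof is divided into Lemmas 3–5. Batches may contain up to $T$ points, and $z_{\rm NLP}$ is taken to be the center. Since $g$ depends only on $y$, points are identified with their $y$-part. Until the last step, probabilities refer to the random data *without* conditioning on Lemma 2(c).

A point $y$ *hits* the cell $i$ if

$$\langle y^i,y\rangle>\rho\|y\|\qquad\text{or}\qquad|\langle p_e,y\rangle|>n\|y\|\ \text{ for some edge }e\text{ leaving }i.$$

A round hits a cell if some point of its batch does. Whether $y$ hits $i$ depends only on $y$ and on

$$\omega_i=\big(\kappa_i,\ (a_e)_{e\text{ leaving }i}\big).$$

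The variables $\omega_i$ are independent, and together they determine the problem.

**Lemma 3** *If $y$ does not hit $f$, then the oracle answer for $y$ is obtained from (5) by replacing $b$ with $b_0$ and deleting the functions $h_i$ of all cells not hit by $y$.*

*Proof* Relation (4) applies to $y$. If $i$ is not hit, then

$$h_i(y)\le(4R\rho+\Delta n)\|y\|\le R\|y\|\le\big(b(y)+\tfrac18\big)-\tfrac1{16},$$

so $h_i$ is dominated. The same holds at $ty$ for all $t\in[0,1]$. □

**Lemma 4** *A fixed batch hits a given cell $i\ge W$ with probability at most $\pi=258R^2T^22^{-n}$.*

*Proof* The point $0$ hits no cell, so consider a unit vector $y$. Suppose that $k\ge1$ keys satisfy $\langle y(i,\kappa),y\rangle>\rho$. The sum of the corresponding vectors has norm greater than $k\rho$, and by (1) its squared norm is at most $k+k^2\rho^2/2$. Hence $k<2/\rho^2=128R^2$.

For an edge $e=(i,j)$, the number $\langle p_e,y\rangle$ is a linear form in $a_e$. Its coefficient vector has norm at most 1, since $\|\psi(j)\|=1$. By Hoeffding's inequality, its absolute value exceeds $n$ with probability at most $2e^{-n^2/2}$.

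Thus $y$ hits $i$ with probability at most $128R^22^{-w}+2\Delta e^{-n^2/2}\le129R^22^{-w}$. The claim follows since a batch has at most $T$ points and $2^{-w}\le2T2^{-n}$. □

Let $Q=\lfloor2^{(1-\delta)n}\rfloor$. Since $m\le2^{\alpha n}$ and $\delta=6\alpha$,

$$WQ2^\beta\pi\le n^{O(1)}\,m^3\,2^{(\alpha-\delta)n}\le2^{-\alpha n}. \tag{7}$$

Fix an algorithm and its seed. A *restart* is the run obtained by starting the algorithm in a prescribed round from a prescribed state. It ends with round $Q$, or with the first round that hits $f$ if this comes earlier.

A restart is called *$(\ell,k)$-lucky* if it has a round $t$ with the following two properties:

- its rounds up to and including $t$ hit at least $k$ distinct cells of layer $\ell$;
- its rounds before $t$ hit fewer than $3k$ distinct cells of layer $\ell-1$.

**Lemma 5** *For $1\le\ell\le2n$ and $1\le k\le s$, a given restart is $(\ell,k)$-lucky with probability at most $2^{-\alpha nk}$.*

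*Proof* Suppose that the restart is lucky in round $t$. It is assigned a *record* with three parts:

- a set $B$ of $k$ cells of layer $\ell$ that are hit by round $t$;
- the first round $t_j\le t$ in which $j$ is hit, for each $j\in B$;
- the list of the signs $\sigma_e$ of all edges $e=(i,j)$ such that $j\in B$ and $i$ is hit before round $t$.

The signs are ordered by the round in which $i$ is first hit, with ties resolved in a fixed way. By Lemma 1 there are fewer than $\beta k$ of them, and the list is padded to length $\beta k$. There are at most $(WQ2^\beta)^k$ possible records.

Now fix a record, and condition on all $\omega_i$ with $i\notin B$. Define a simulated run, in which the answers are computed by the rule of Lemma 3, with two changes.

- A cell $j\in B$ is treated as not hit before round $t_j$. The variable $\omega_j$ is read only after the batch of round $t_j$ has been selected.
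- When a cell of layer $\ell-1$ is first hit, the signs of its edges into $B$ are taken from the list. The sign $+1$ is used if the list is exhausted.

This defines the simulation completely. Indeed, the function $h_i$ is determined by $\omega_i$ and the signs of the edges leaving $i$. The sign of an edge $(i,j)$ with $j\notin B$ is determined by $\omega_i$ and the known key $\kappa_j$.

The simulated batch of round $t_j$ depends only on those $\omega_{j'}$, $j'\in B$, with $t_{j'}<t_j$. Reveal the independent variables $\omega_j$, $j\in B$, in order of increasing $t_j$. By Lemma 4, the probability that every $j\in B$ is hit by the simulated batch of round $t_j$ is at most $\pi^k$.

If the restart is lucky with this record, then no round before $t$ hits $f$. By Lemma 3 and induction over the rounds, the simulated and the true batches agree up to and including round $t$. The event just estimated therefore occurs. Summing over the records gives the bound $(WQ2^\beta\pi)^k$, and (7) completes the proof. □

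These results can now be combined.

**Theorem 2** *Let $\delta\in(0,1)$, let $n$ be sufficiently large and let $n\le m\le2^{\delta n/6}$. Consider any randomized algorithm with at most $2mn$ bits of memory and batches of at most $T$ points. On a problem drawn from $\mathcal D$, it succeeds within $2^{(1-\delta)n}$ rounds with probability at most $2^{-\delta n/12}$.*

*Proof* It suffices to prove the bound for a fixed seed. Consider the following events.

- $E_1$: the run from the initial state is $(\ell,k)$-lucky for some $\ell$ and some $k\le s$.
- $E_2$: the restart from some round and some state is $(\ell,s)$-lucky for some $\ell$.

By Lemma 5 and $\alpha s\ge4m$,

$$\Pr(E_1\cup E_2)\le2n\sum_{k\ge1}2^{-\alpha nk}+2n\cdot2^n\cdot2^{2mn}\cdot2^{-4mn}\le5n2^{-\alpha n}.$$

Assume that neither event occurs and that the algorithm succeeds within $Q$ rounds. The only acceptable point hits $f$, and the run is truncated at the first round that hits $f$.

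Since $E_1$ does not occur, a run that hits $k\le s$ cells of a layer $\ell\ge1$ hits at least $3k$ cells of layer $\ell-1$. Starting from the cell $f$ in layer $2n$, and using $3^n\ge s$, it follows that the run hits at least $s$ cells of layer $n$.

Call an interval of rounds *$\ell$-rich* if it hits at least $s$ cells of layer $\ell$. Every interval of the run is the beginning of a restart. Since $E_2$ does not occur, an $\ell$-rich interval with $\ell\ge1$ hits at least $3s$ cells of layer $\ell-1$ before its last round. In particular, no single round is $\ell$-rich for $\ell\ge1$.

Consider an $\ell$-rich interval with $\ell\ge2$. Its shortest $(\ell-1)$-rich initial part hits fewer than $2s$ cells of layer $\ell-1$, because a single round hits fewer than $s$. The rest of the interval is therefore $(\ell-1)$-rich as well. By induction, an $\ell$-rich interval has at least $2^\ell$ rounds. The whole run is $n$-rich, so it has at least $2^n>Q$ rounds, which is a contradiction.

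The success probability is thus at most $5n2^{-\alpha n}$. Conditioning on Lemma 2(c) at most doubles it, and $10n2^{-\alpha n}\le2^{-\delta n/12}$ for large $n$. □

**Corollary 1** *Consider ESH, ECP or OA with any randomized removal rule that retains at most $m$ cuts, cut pool included, and at most $mn/2$ further bits. On a problem drawn from $\mathcal D$, it needs more than $2^{(1-\delta)n}$ iterations with probability at least $1-2^{-\delta n/12}$.*

*Proof* The LP step generates no cut. Every cut is therefore determined by the oracle answer for a MILP solution, and this solution is determined by $n$ bits. Let the state consist of the binary vectors belonging to the retained cuts, the binary vector of the current MILP solution, and the further bits. This takes at most $2mn$ bits.

One batch of at most $m+1$ points recovers the retained cuts and the new cut exactly. The removal rule is applied and the next MILP problem is solved within the same round. Theorem 2 now applies. □

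*Remark 1* Both parameters in Theorem 2 are essentially optimal for this family. Enumeration succeeds within $2^n$ rounds without memory. By Theorem 1 and the encoding just used, $O(mn)$ bits give success within $O(mn)$ rounds. Taking $m$ to be a large power of $n$ also separates ESH from black-box depth-first branch-and-bound with any branching rule, as long as the method and its NLP solver obey a fixed polynomial memory bound.

### 3.6 Comparison with ECP and OA

ESH can be interpreted as Kelley's cutting plane method applied to a gauge function of the feasible set [18]. It is shown next that this change of function can save an exponential factor. Define

$$\tilde g(y)=\operatorname{smax}\big(b(y)+\tfrac18,\ G(b(y)-1),\ h_0(y),\dots,h_{f-1}(y)\big)-\tfrac12,$$

which is again convex and continuously differentiable.

**Theorem 3** *Let $g$ be replaced by $\tilde g$ in the problems drawn from $\mathcal D$. Then Theorem 1 remains true for ESH, and Theorem 2 remains true. Furthermore, consider an algorithm with unlimited memory that obtains $\tilde g$ and $\nabla\tilde g$ only at points of $L\cap Y$. It succeeds within $k$ evaluations with probability at most $4Tk2^{-n}$.*

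*Proof* Adding an argument cannot decrease smax, so $\tilde g\ge g$. The new argument is dominated wherever $b\le1$, and in particular on $C$. Hence the feasible set, the interior point and the supporting hyperplanes are unchanged, and so is the run of ESH. The new argument depends only on $b$, so Lemma 3 and the proof of Theorem 2 also remain valid.

For $x\ne(f,\kappa_f)$, relations (1) and (4) give $G(b(y(x))-1)\ge2G$. All other arguments are at most $G$ and are dominated. The answer at $y(x)$ is therefore the value and gradient of $G(b_0-1)-1/2$, which do not depend on the random data.

For a fixed seed, the algorithm thus follows a fixed sequence of points until it succeeds. The first $k$ of them include $(f,\kappa_f)$ with probability at most $k2^{-w}\le2Tk2^{-n}$. Conditioning on Lemma 2(c) at most doubles this. □

With $m=n$, ESH needs $O(n^2)$ iterations, whereas ECP and OA need $\Omega(2^n/n^2)$ in expectation. On these problems, neither the line search nor the stored cuts can be dispensed with.

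## 4 Problems with a piecewise linear constraint

The upper bound in Theorem 1 relies on the order in which the MILP problems visit the cells. Suppose now that $g$ is a maximum of at most $T$ affine functions, and that an evaluation returns an active one. ECP and OA then find a new function in every nonfinal iteration. With all cuts kept, they need at most $T+1$ iterations for every objective and every choice of MILP solutions. This is the situation of a MILP problem with $T$ lazy constraints.

In this section the oracle is weaker than in Sect. 2.2. Each round evaluates $g$ at one point of $L\cap Y$, and no segment is revealed.

Let $\delta\in(0,1)$, let $n$ be large and let $n^4\le T\le2^{\delta n/8}$. The parameters are redefined as

$$\alpha=\frac\delta8,\quad \lambda=\Big\lceil\frac3\alpha\Big\rceil,\quad K=\lfloor e^{(1-3\alpha)\lambda}\rfloor,\quad q=\Big\lfloor\frac T{n^2}\Big\rfloor,\quad p=\frac1{nq+1},\quad s=\Big\lfloor\frac{\alpha q}K\Big\rfloor .$$

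The polytope $L$ has the variables $x\in[0,1]^n$ and $X_{ij}$, with

$$\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}.$$

Thus $X_{ij}=x_ix_j$ on $L\cap Y$. A *random constraint* is

$$h(x,X)=1-\sum_{i,j}a_ia_jX_{ij}+2a_0\sum_ia_ix_i-a_0^2\le0,$$

where $a_1,\dots,a_n\in\{1,\dots,q\}$ and $a_0\in\{0,\dots,nq\}$ are independent and uniform.

On $L\cap Y$ it holds that $h=1-(\sum_ia_ix_i-a_0)^2$. The constraint is therefore violated exactly when $\sum_ia_ix_i=a_0$, and then $h=1$. A given point violates it with probability $p$. Two distinct points both violate it with probability at most $p/q$, since their sums agree with probability at most $1/q$.

Take $P=\lfloor(1-4\alpha)n\ln2/\lambda\rfloor$ *blocks* of $\lambda/p$ independent random constraints each, followed by a final block of $\lceil3\alpha n\ln2/p\rceil$ such constraints. Their total number $T'$ satisfies

$$pT'\le(1-\alpha)n\ln2+p, \tag{8}$$

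and hence $T'\le T$. Number the constraints in this order, and put

$$g=\max_{1\le k\le T'}\,(2-k/T')\,h_k.$$

At an infeasible point of $L\cap Y$, the value of $g$ is at least 1 and the oracle returns the first violated constraint. A point *reaches* a block if it satisfies all earlier blocks, and *passes* it if it also satisfies this block. Restarts are defined as before, except that they now end at the first feasible point.

**Lemma 6** *The problem is feasible with probability $1-o(1)$.*

*Proof* Let $Z$ be the number of feasible points. By (8), $\mu=\mathbb EZ=2^n(1-p)^{T'}\ge2^{\alpha n-1}$.

Two distinct points both satisfy a random constraint with probability at most

$$1-2p+p/q\le(1-p)^2(1+2p/q).$$

Since $pT'\le n$ and $q\ge n^2$, this gives $\mathbb EZ^2\le\mu+\mu^2e^{2/n}$. Therefore $\Pr(Z>0)\ge\mu^2/\mathbb EZ^2=1-o(1)$. □

**Lemma 7** *Fix a seed, a restart, a block of $J$ constraints, and all constraints outside this block. Suppose that at most $\alpha q$ distinct points have reached the block, and that a new point reaches it. Conditionally on the earlier answers, this point passes the block with probability at most $e^{-(1-2\alpha)pJ}$.*

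*Proof* Since $J\ge q$, at least $(1-\alpha)J$ constraints of the block have not yet been returned. Conditionally on the answers these are independent. Each of them is conditioned only on being satisfied by a certain set of at most $\alpha q$ earlier points.

A random constraint is violated by the new point and satisfied by such a set with probability at least $p-\alpha q\cdot p/q=(1-\alpha)p$. The conditional probability of violation is at least as large. The new point therefore passes with probability at most $e^{-(1-\alpha)^2pJ}\le e^{-(1-2\alpha)pJ}$. □

**Theorem 4** *For every $\delta\in(0,1)$ there is a $\gamma>0$ such that the following holds for all large $n$ and $n^4\le T\le2^{\delta n/8}$. There is a distribution on feasible problems with $n$ binary and $n^2$ continuous variables, in which $g$ is a maximum of at most $T$ affine functions, with the following property. Every randomized algorithm with at most $\gamma T/n^2$ bits of memory that evaluates one point of $L\cap Y$ per round succeeds within $2^{(1-\delta)n}$ rounds with probability at most $4\cdot2^{-\delta n/8}$.*

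*Proof* Choose $\gamma$ so that $\gamma T/n^2\le s$, and fix the seed. Consider a restart and one of the first $P$ blocks. By Lemma 7, the probability that at least $s$ of the first $Ks$ distinct points reaching the block pass it is at most

$$\binom{Ks}se^{-(1-2\alpha)\lambda s}\le e^{(1-\alpha\lambda)s}\le4^{-s}.$$

The probability that this happens for some restart and some such block is at most $2^n2^sP4^{-s}\le2^{-\alpha n}$, because $s\ge\gamma n^2$.

Consider also the run from the initial state. By Lemma 7, one of the first $s$ distinct points reaching the final block passes it with probability at most $s2^{-3\alpha(1-2\alpha)n}\le2^{-\alpha n}$.

Assume that none of these events occurs, and let $1\le\ell\le P$. An interval in which $s$ distinct points pass block $\ell$ then contains more than $Ks$ distinct points that reach it. The interval can be split into $K$ subintervals, in each of which $s$ distinct points reach block $\ell$. For $\ell\ge2$ these points pass block $\ell-1$. By induction, the interval has at least $K^\ell$ rounds.

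A successful run contains more than $s$ distinct points that pass block $P$, so it has at least $K^P$ rounds. Since $\ln K\ge(1-4\alpha)\lambda$,

$$\log_2K^P\ge(1-4\alpha)^2n-O(1)>(1-\delta)n.$$

The success probability is therefore at most $2\cdot2^{-\alpha n}$. By Lemma 6, conditioning on feasibility at most doubles it. □

A constraint of this family can be stored in $O(n\log T)$ bits. Theorem 4 thus applies to ECP and OA with any removal rule whose memory is limited to a sufficiently small multiple of $T/(n^3\log T)$ stored cuts.

## 5 Future work

Theorem 2 allows evaluations at arbitrary points, but concerns a specially constructed family. Theorem 4 is a worst-case statement for the class of problems with $T$ affine pieces, but restricts the evaluation points. It is not known whether both advantages can be combined. Nor is it settled here whether the optimal worst-case number of evaluations for general integer variables, cf. [1], can be attained with polynomial memory.

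The polynomial bounding the dimension in Sect. 3 has a high degree, and no claim is made about the behavior of removal rules on benchmark libraries. It would be useful to identify structural conditions under which cuts can be removed safely. The present results show that convexity, smoothness and a short run of ESH are not sufficient.

## 6 Conclusions

The role of stored cuts in black-box convex MINLP was studied in this paper. For every cut budget from linear to moderately exponential in the number of binary variables, there are smooth problems on which every removal rule within the budget needs almost complete enumeration. A budget larger by a constant factor, together with the dual bound, leaves the iterations of ESH unchanged. The lower bound extends to all algorithms with comparable memory, so it cannot be avoided by aggregation, recomputation or branching. In contrast to the continuous case, accumulating cuts can therefore be indispensable for keeping the number of evaluations small.
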